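\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Optimal Density Estimation in Uncertainty Propagation Problems\\ Using Randomized Spline Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a quantity of interest $f\in C^{m+1}([0,1]^d)$ has a non-vanishing gradient, a spline surrogate built from $N$ values of $f$ approximates its probability density function (PDF) in $L^1$ at the rate $N^{-m/d}$. For $d>\frac52m$ this is slower than a kernel density estimator. We show that for $d\ge2$ and a known Lipschitz input density, adding randomly located local refinements to the surrogate yields an expected $L^1$ error of $O(N^{-\beta})$, with an explicit $\beta>\max\{\frac md,\frac12\}$ and no further assumption on $f$. For $m=3$, the exponent improves from $\frac3d$ to $\frac12+\min\{\frac5{2d},\frac2{d-1}\}$. For uniformly distributed inputs we determine the optimal worst-case rates of all deterministic and of all randomized methods, in every $L^q$ with $1\le q<\infty$. The only gap is a logarithmic factor in the randomized rate when $d=m+2\ge6$ and $q<2$. Because of a boundary effect these rates depend on $q$, and the $q$-independent bound in the literature fails for large $q$. Finally, we allow nondegenerate critical points: for every $f$ in an open and dense subset of $C^{m+1}([0,1]^d)$, $d\geq 2$, the expected $L^1$ error is $O(N^{-\frac12-\frac{2m-1}{2d}})$.
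\end{abstract}

\section{Introduction}

When the parameters $\alpha$ of a deterministic model are random, so is any quantity of interest $f(\alpha)$ that the model produces. A basic task in uncertainty quantification is to compute the probability density function (PDF) $p_f$ of this quantity. Each value of $f$ typically costs one solution of a differential equation, and so methods are compared by the accuracy they reach with $N$ values.

Ditkowski, Fibich and Sagiv \cite{DFS} proposed to replace $f$ by its tensor-product spline interpolant $s$ of degree $m$, and to use $p_s$ in place of $p_f$. Their main result \cite[Theorem~5.3 and Corollary~5.4]{DFS} concerns $f\in C^{m+1}([0,1]^d)$ with $\nabla f\neq0$ and a uniformly distributed $\alpha$. It gives
\begin{equation}\label{eq:DFS}
\|p_f-p_s\|_1\le KN^{-\frac md},
\end{equation}
and the same rate is stated in $L^q$ for all $q<\infty$. This beats the $N^{-2/5}$ rate of kernel density estimators only for $d<\frac52m$. Moreover, the result says nothing when $f$ has a critical point.

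Can one do better with the same $N$ and the same smoothness? We show that a deterministic method cannot improve \eqref{eq:DFS} in the worst case, but that a randomized method can. The reason is that $p_f(y)$ is an integral over the level set $f^{-1}(y)$. On a grid of spacing $h$, the error at $y$ is therefore a sum of about $h^{1-d}$ local contributions. In the worst case they all have the same sign, but their sum can still be estimated from a random sample of them. We use such samples to correct the PDF of a spline at a sequence of finer scales (Algorithm~\ref{alg}).

For $d\ge2$ we obtain the following results.
\begin{enumerate}
\item \textbf{A faster rate under the same assumptions.} If $f\in C^{m+1}$, $\nabla f\ne0$, and the input density is Lipschitz, the expected $L^1$ error is $O(N^{-\beta(1)})$, where
\[
\beta(1)=\min\Big\{\frac md+\frac{d-1}{2d},\ \max\Big\{\frac{m+1}{d-1},\ \frac12+\frac{m+1}{2(d-1)}\Big\}\Big\}.
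\]
This exceeds both $\frac md$ and $\frac12$ in every dimension, see Table~\ref{tab}. Theorem~\ref{thm:main} gives the rate in each $L^q$, $q<\infty$.
\item \textbf{Optimality.} For uniform inputs, no randomized method has a better worst-case rate, even if it samples adaptively. In the case $d=m+2\ge6$, $q<2$, we prove this only up to a logarithm. We also find the optimal deterministic rate (Theorem~\ref{thm:lower}).
\item \textbf{Critical points.} The $L^1$ bounds, old and new, remain valid if $f$ has nondegenerate interior critical points. For generic $f\in C^{m+1}$ the $L^1$ exponent of our method is at least $\frac md+\frac{d-1}{2d}$ (Theorem~\ref{thm:morse}).
\end{enumerate}
Along the way we find that the $L^q$ version of \eqref{eq:DFS} has to be corrected for large $q$ (Corollary~\ref{cor:single} and Example~\ref{ex:q}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
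\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$d$ & 2 & 3 & 4 & 5 & 10 & 20\\ \hline
spline interpolant \cite{DFS} & $3/2$ & $1$ & $3/4$ & $3/5$ & $3/10$ & $3/20$\\
Algorithm~\ref{alg}, $\nabla f\neq0$ (optimal) & $7/4$ & $4/3$ & $9/8$ & $1$ & $13/18$ & $23/38$\\
Algorithm~\ref{alg}, generic $f$ & $7/4$ & $4/3$ & $9/8$ & $1$ & $3/4$ & $5/8$\\ \hline
\end{tabular}
\caption{Guaranteed exponent $\beta$ in the $L^1$ error bound $KN^{-\beta}$, for $f\in C^4$ (i.e., $m=3$).}
\label{tab}
\end{table}

Sec.~\ref{sec:set} fixes the setting, and Sec.~\ref{sec:review} surveys earlier methods and the ideas that we borrow. Sec.~\ref{sec:alg} presents the algorithm and its error bound, Sec.~\ref{sec:lower} the lower bounds, and Sec.~\ref{sec:morse} the extension to critical points. Sec.~\ref{sec:final} lists limitations and open questions. The longer proofs are in the appendices.

\section{Settings and computational goals}\label{sec:set}

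Let $d\ge2$ and $m\ge1$ be integers, and write
\[
\Omega=[0,1]^d,\qquad r=m+1,\qquad k=d-1 .
\]
The input $\alpha\in\Omega$ has a known Lipschitz PDF $c$. The \emph{facets} of $\Omega$ are its closed $k$-dimensional faces. Let $\|f\|_{C^r}$ be the largest $L^\infty$ norm of the partial derivatives of $f$ of order at most $r$. For $0<\kappa<M$ set
\[
\F=\big\{f\in C^{r}(\Omega):\ \|f\|_{C^r}\le M,\ \ |\nabla f|\ge\kappa\text{ on }\Omega\big\}.
\]
Every function covered by \cite[Theorem 5.3]{DFS} belongs to such a class.

A \emph{deterministic method} evaluates $f$ exactly at no more than $N$ points, each of which may depend on the previous values, and returns a function $\hat p$. A \emph{randomized method} is a deterministic method that also depends, measurably, on a random seed. As in \cite{DFS}, only evaluations of $f$ are counted. Our goal is to determine, for $1\le q<\infty$,
\[
e_N^{\rm det}(q)=\inf_{\text{deterministic}}\ \sup_{f\in\F}\|p_f-\hat p\|_q,\qquad
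e_N^{\rm ran}(q)=\inf_{\text{randomized}}\ \sup_{f\in\F}\E\|p_f-\hat p\|_q .
\]

For a continuous $u$ and an integrable weight $w$, let $p[u,w]$ be the density of the absolutely continuous part of the image of $w\,d\alpha$ under $u$. It is linear in $w$, it vanishes outside $u(\operatorname{supp}w)$, and $\|p[u,w]\|_1\le\|w\|_1$. If $u\in C^1$ and $\nabla u\neq0$ almost everywhere on $\operatorname{supp}w$, the image has no singular part. We write $p_u=p[u,c]$.

The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $d,m,q,M,\kappa,c$ and on the constant $A$ of \eqref{eq:adm}, but not on $N$ or on the resolution. They depend on $f$ itself only in Sec.~\ref{sec:morse} and Appendix~\ref{app:morse}.

\section{Review of existing methods}\label{sec:review}

\subsection{Statistical estimators and conditioning}
Kernel estimators use only independent copies of $f(\alpha)$. The standard one has $L^1$ error of order $N^{-2/5}$ for smooth densities \cite{DG}. Conditional Monte Carlo reaches $N^{-1/2}$ when a suitable conditional density can be evaluated \cite{LPB}. Combined with quasi-Monte Carlo points, it approaches $N^{-1}$ under further smoothness assumptions \cite{GKS,LPB}. The analysis in \cite{GKS} requires inputs supported on all of $\R$, monotonicity of $f$ in one variable, and mixed derivatives whose order grows with $d$. These results do not cover $\F$.

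\subsection{Surrogate models}
Density estimates based on a surrogate of $f$ were studied in \cite{BFK,BJW}. The bound \eqref{eq:DFS} rests on the approximation of both $f$ and $\nabla f$. Sagiv \cite{Sagiv} applied this principle to Legendre expansions and obtained spectral rates for very smooth $f$, as well as reduced rates in the presence of critical points when $d=1$. To our knowledge, \eqref{eq:DFS} is the best published rate for a surrogate method on $\F$.

\subsection{Multilevel Monte Carlo}
That randomization gains a factor $N^{-1/2}$ in the integration of smooth functions goes back to Bakhvalov \cite{Bakh}, whose averaging argument we use for the lower bounds. Our multilevel construction follows Heinrich and Sindambiwe \cite{HS}, who studied integrals that depend on a parameter. For a $C^m$ integrand with one parameter and $d-1$ integration variables, their optimal exponent is $\frac md+\frac{d-1}{2d}$, which is the exponent $\beta_0$ below. Their theorem does not apply to $p_f$. Here the integration is over the unknown level sets of $f$, the integrand involves $\nabla f$, and the level sets are cut off by $\partial\Omega$. Indeed, the answer turns out to be different in general. Multilevel estimators of densities, with levels given by discretizations of a stochastic equation, appear in \cite{GNR}. We compare densities by integration by parts, a standard device in Malliavin calculus, see e.g.\ \cite{BC}.

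\section{Density estimation with randomized splines}\label{sec:alg}

\subsection{A local spline surrogate}
We need a surrogate that can be constructed in one place without sampling $f$ elsewhere. For $\ell\ge1$ let $h=h_\ell=2^{-\ell}$ and $\Lambda_\ell=h\mathbb Z^d\cap\Omega$. Split $\Lambda_\ell$ into the set $I_\ell$ of interior nodes and the set $B_\ell$ of nodes on $\partial\Omega$, so that $|I_\ell|\asymp h^{-d}$ and $|B_\ell|\asymp h^{-k}$. Let $\psi(t)=1-10|t|^3+15t^4-6|t|^5$ for $|t|\le1$, and $\psi(t)=0$ otherwise. The functions
\[
\psi_{\ell,z}(\alpha)=\prod_{i=1}^d\psi\Big(\frac{\alpha_i-z_i}{h}\Big),\qquad z\in\Lambda_\ell,
\]
form a $C^2$ partition of unity on $\Omega$, and $\psi_{\ell,z}$ is supported in the box $R_z=(z+[-h,h]^d)\cap\Omega$. For each $z$ fix a grid cell that has $z$ as a vertex. Let $P_{\ell,z}$ be the polynomial of degree $m$ in each variable that interpolates $f$ on the uniform grid of $(m+1)^d$ points in this cell. Our surrogate is the $C^2$ piecewise polynomial
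\[
s_\ell=\sum_{z\in\Lambda_\ell}\psi_{\ell,z}P_{\ell,z}.
\]
We call $u\in C^2(\Omega)$ \emph{$h$-admissible}, with constant $A$, if
\begin{equation}\label{eq:adm}
\|D^j(u-f)\|_\infty\le Ah^{r-j},\qquad j=0,1,2 .
\end{equation}
For $m\ge3$ the tensor-product splines of \cite{DFS} have this property, see \cite[Theorem 5.1]{DFS}.

\begin{lemma}\label{lem:spline}
If $\|f\|_{C^r}\le M$, then $s_\ell$ is $h_\ell$-admissible with $A=C(d,m)M$. For $z\in\Lambda_\ell$, the restrictions of $s_\ell$ and $s_{\ell+1}$ to $R_z$ are determined by at most $(3^d+5^d)(m+1)^d$ values of $f$.
\end{lemma}
\begin{proof}
Let $T$ be the Taylor polynomial of $f$ of degree $m$ at $z$. On $R_z$ we have $|D^j(f-T)|\lesssim h^{r-j}$ for $j\le r$. Since $P_{\ell,z}-T$ is the interpolant of $f-T$, scaling to the unit cell gives the same bounds for $P_{\ell,z}-T$. Now apply the Leibniz rule to $f-s_\ell=\sum_z\psi_{\ell,z}(f-P_{\ell,z})$, using $|D^j\psi_{\ell,z}|\lesssim h^{-j}$. The second claim holds because only nodes that lie in $R_z$ contribute there.
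\end{proof}

\subsection{Accuracy of a single surrogate}
All our upper bounds rest on the following estimate for the contribution of one box.

\begin{lemma}\label{lem:local}
Let $\|f\|_{C^r}\le M$, $h=h_\ell$ and $z\in\Lambda_\ell$. Let $u,v$ be $h$-admissible, and let $w$ be a Lipschitz function on $R_z$ with $|w|+h|\nabla w|\lesssim1$. Put $\Delta=p[u,w]-p[v,w]$. There is a constant $C_0\geq1$ such that if $\gamma:=|\nabla f(z)|\ge C_0h$, then $\nabla u$ and $\nabla v$ do not vanish on $R_z$, and the following hold.
\begin{enumerate}
\item[\rm(a)] $\|p[u,w]\|_\infty+\|p[v,w]\|_\infty\lesssim h^{d-1}/\gamma$ and $\|\Delta\|_1\lesssim h^{d+m}/\gamma$.
\item[\rm(b)] If $w=0$ on $\partial R_z$, then $\|\Delta\|_\infty\lesssim h^{d+m-1}/\gamma^2$.
\item[\rm(c)] Suppose that every facet of $R_z$ on which $w\not\equiv0$ contains $z$, and that the component of $\nabla f(z)$ tangent to it has norm at least $C_0h$. Then $\|\Delta\|_\infty\lesssim h^{d+m-2}/\gamma$.
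\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

For $w=c\psi_{\ell,z}$, part (b) applies at interior nodes but generally not at boundary nodes. The two kinds of nodes therefore contribute differently.

\begin{corollary}\label{cor:single}
Let $f\in\F$ and $1\le q<\infty$. If $h$ is sufficiently small and $s$ is $h$-admissible, then
\[
\|p_f-p_s\|_q\lesssim h^{\min\{m,\,(m+1)/q\}}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

For $q\le1+\frac1m$ this is the bound $h^m$ of \cite[Theorem 5.3]{DFS}. For large $q$ that bound is false, even for a fixed polynomial.

\begin{example}\label{ex:q}
Let $d=2$, $m=3$, $c\equiv1$ and $f=\alpha_1+t^4$, where $t=\alpha_2-\frac12$. Take a uniform grid with $h=\frac1{2n}$. The clamped cubic spline interpolant of $t^4$ equals $\sigma(t)=t^4-(t-t_i)^2(t-t_{i+1})^2$ on each cell $[t_i,t_{i+1}]$, since this function is piecewise cubic, is $C^2$, and matches $t^4$ and its derivative at the nodes. The tensor-product interpolant of $f$ is $s=\alpha_1+\sigma(t)$. For $|t|\le h$ we have $\sigma=2h|t|^3-h^2t^2$, and so $\sigma\le-h^4/32$ for $h/4\le|t|\le h/3$. Hence $p_s\ge h/6$ on $(-h^4/32,0)$, where $p_f=0$. Therefore
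\[
\|p_f-p_s\|_q\gtrsim h^{1+4/q},
\]
which is not $O(h^3)$ when $q>2$.
\end{example}

\subsection{The algorithm}
Define the local corrections and their sums,
\[
\Delta_{\ell,z}=p[s_{\ell+1},c\psi_{\ell,z}]-p[s_\ell,c\psi_{\ell,z}],\qquad
D^I_\ell=\sum_{z\in I_\ell}\Delta_{\ell,z},\qquad D^B_\ell=\sum_{z\in B_\ell}\Delta_{\ell,z}.
\]
By Lemma~\ref{lem:spline}, each $\Delta_{\ell,z}$ costs a bounded number of samples. Since $D^I_\ell+D^B_\ell=p_{s_{\ell+1}}-p_{s_\ell}$, Corollary~\ref{cor:single} shows that for $f\in\F$ and large $L$,
\begin{equation}\label{eq:tele}
p_f=p_{s_L}+\sum_{\ell\ge L}\big(D^I_\ell+D^B_\ell\big)\qquad\text{in }L^q .
\end{equation}
We compute the terms that we can afford, and sample the others.

\begin{algorithm}[Randomized spline-based density estimation]\label{alg}
Let $L$ be the largest integer with $C_*2^{dL}\le N$, where $C_*=C_*(d,m)$ is fixed in Appendix~\ref{app:main}, and let $L'=\lfloor dL/k\rfloor$.
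\begin{enumerate}
\item Compute $\bar p_N=p_{s_L}+\sum_{L\le\ell<L'}D^B_\ell$.
\item For $\ell\ge L$, let $\nu^I_\ell=2^{dL}(1+\ell-L)^{-2}$. Set $n^I_\ell=\lfloor\nu^I_\ell\rfloor$ if $\nu^I_\ell\ge2^\ell$, and $n^I_\ell=0$ otherwise.
\item For $\ell\ge L'$, let $\nu^B_\ell=2^{dL}(1+\ell-L')^{-2}$ and $n^B_\ell=\lfloor\nu^B_\ell\rfloor$.
\item For $S\in\{I,B\}$ and each $\ell$ with $n=n^S_\ell\geq1$, draw nodes $z_1,\dots,z_n$ independently and uniformly from $S_\ell$, and set
\[
\hat D^S_\ell=\frac{|S_\ell|}{n}\sum_{i=1}^n\Delta_{\ell,z_i}.
\]
If $n^S_\ell=0$, set $\hat D^S_\ell=0$.
\item Return $\hat p_N=\bar p_N+\sum_{\ell\ge L}\hat D^I_\ell+\sum_{\ell\ge L'}\hat D^B_\ell$.
\end{enumerate}
\end{algorithm}

The algorithm is non-intrusive, and it does not use $q$, $M$ or $\kappa$. Its sample points do not depend on $f$, so they can all be evaluated in parallel.

\subsection{Accuracy of Algorithm~\ref{alg}}
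Define an interior exponent and a boundary exponent,
\[
\beta_0=\frac md+\frac{d-1}{2d}=\frac12+\frac{2m-1}{2d},\qquad
\beta_\partial(q)=\begin{cases}
\max\Big\{\dfrac12+\dfrac r{2k},\ 1-\dfrac1q+\dfrac r{qk}\Big\},&1\le q\le2,\\[3mm]
\dfrac12+\dfrac r{qk},&q\ge2,
\end{cases}
\]
and let
\[
\beta(q)=\min\{\beta_0,\beta_\partial(q)\},\qquad \beta_{\rm det}(q)=\min\Big\{\frac md,\frac r{qk}\Big\}.
\]
Note that $\beta(q)>\max\{\frac12,\beta_{\rm det}(q)\}$ for all $q$, and that $\beta_{\rm det}(1)=\frac md$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $m\ge1$, $1\le q<\infty$, and let $c$ be Lipschitz. There are $K$ and $N_0$ such that for all $N\ge N_0$ and $f\in\F$, Algorithm~\ref{alg} uses at most $N$ values of $f$, and
\[
\E\|p_f-\hat p_N\|_q\le KN^{-\beta(q)},\qquad \|p_f-\bar p_N\|_q\le KN^{-\beta_{\rm det}(q)}.
\]
If $c=0$ on $\partial\Omega$, then $\beta(q)$ can be replaced by $\beta_0$.
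\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The estimate $\hat p_N$ has integral one, but it may take negative values. Normalizing its positive part gives a PDF whose error is at most $\|p_f-\hat p_N\|_q+\|p_f\|_q\|p_f-\hat p_N\|_1$. Since all these functions are supported in a fixed interval, the rate is unchanged.
\end{remark}

\section{Optimality}\label{sec:lower}

Both rates of Theorem~\ref{thm:main} are optimal already for uniformly distributed inputs.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\ge1$, $1\le q<\infty$, and $c\equiv1$. Then, as $N\to\infty$,
\[
e^{\rm det}_N(q)\asymp N^{-\beta_{\rm det}(q)},\qquad e^{\rm ran}_N(q)\asymp N^{-\beta(q)},
\]
with one exception for the second relation. If $d=m+2\ge6$ and $q<2$, then $\beta(q)=1$ and we prove only that
\[
N^{-1}(\log N)^{-r/q}\lesssim e^{\rm ran}_N(q)\lesssim N^{-1}.
\]
\end{theorem}
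\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The exponent $\beta_0$ comes from small bumps placed along the level sets of a linear function. The exponent $\beta_\partial$ comes from functions of the form $\alpha_1+g(\alpha_2,\dots,\alpha_d)$. Their gradient cannot vanish, whatever $g$ is, but wherever $g$ is flat a level set runs along a facet and the PDF jumps. For $q<2$ the hardest $g$ that we use is a smooth staircase with many steps, of the kind that Whitney \cite{Whitney} introduced to show that Sard's theorem needs smoothness.

\section{Quantities of interest with critical points}\label{sec:morse}

In \cite[Sec.~4.2]{DFS} it is left open, for $d=1$, whether the error bound survives when the derivative of $f$ vanishes somewhere. The multidimensional theorem there has the same restriction. For nondegenerate critical points the answer depends on the dimension. Recall that a critical point is \emph{nondegenerate} if the Hessian is invertible there.

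\begin{theorem}\label{thm:morse}
Let $d\ge2$, $m\geq 1$, let $c$ be Lipschitz, and let $f\in C^{m+1}(\Omega)$. Assume that all critical points of $f$ are nondegenerate and lie in the interior of $\Omega$. Then the following hold for small $h$ and large $N$, with constants that depend on $f$.
\begin{enumerate}
\item[\rm(i)] Every $h$-admissible $s$ satisfies $\|p_f-p_s\|_1\le Kh^m$.
\item[\rm(ii)] $\E\|p_f-\hat p_N\|_1\le KN^{-\beta(1)}$.
\item[\rm(iii)] If, in addition, the restriction of $f$ to each facet has only nondegenerate critical points, then
\[
\E\|p_f-\hat p_N\|_1\le KN^{-\frac12-\frac{2m-1}{2d}}.
\]
\end{enumerate}
The functions that satisfy all these assumptions form an open and dense subset of $C^{m+1}(\Omega)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:morse}.\end{proof}

The exponent in (iii) cannot be improved locally uniformly in $f$. Indeed, for $c\equiv1$, Step~2 of Appendix~\ref{app:lower} gives the worst-case lower bound $N^{-\beta_0}$ on every $C^{r}$ neighborhood of $\alpha_1+\frac1{2d}(\alpha_2+\dots+\alpha_d)$, and this function satisfies the assumptions of (iii).

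\begin{example}
Part (i) is false for $d=1$. Let $c\equiv1$, $f=t^2+t^4$ with $t=\alpha-\frac12$, and $h=\frac1{2n+1}$. As in Example~\ref{ex:q}, on the middle cell the clamped cubic spline is $s=f-(t^2-h^2/4)^2=(1+h^2/2)t^2-h^4/16$. It is negative on an interval of length at least $h^2/3$, whereas $f\ge0$. Hence $\|p_f-p_s\|_1\ge h^2/3$, which is not $O(h^3)$.
\end{example}

\section{Discussion}\label{sec:final}

We have shown that randomly placed refinements improve the order of spline-based density estimation. For $d\geq2$ and $f\in\F$, the resulting method has the following properties.
\begin{enumerate}
\item It needs no more smoothness than the spline method of \cite{DFS}.
\item Its exponent exceeds $\frac12$ in every dimension, so there is no dimension beyond which the kernel rate $N^{-2/5}$ is better.
\item For uniform inputs, a single non-adaptive design attains the optimal exponent in all $L^q$ norms with $q<\infty$.
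\end{enumerate}

These are asymptotic statements about the number of evaluations of $f$. The constant $C_*$ grows exponentially with $d$. We have not analyzed the arithmetic cost of computing the functions $\Delta_{\ell,z}$, and we report no simulations. The values of $f$ are assumed to be exact, which matters at the fine levels. For a given $q$, however, \eqref{eq:sums} shows that the levels with $h_\ell^{\min\{m,r/q\}}\le N^{-\beta(q)}$ may be discarded, so that only polynomially small spacings are needed.

Besides the logarithmic gap in Theorem~\ref{thm:lower}, we leave open the optimal rates for $q>1$ in the presence of critical points, and the case of joint PDFs of several quantities of interest.

\appendix

\section{Proofs of Lemma~\ref{lem:local} and Corollary~\ref{cor:single}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $R=R_z$, $e=u-v$, and $u_t=v+te$ for $0\le t\le1$. By \eqref{eq:adm}, and since $m\ge1$, on $R$ we have
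\begin{equation}\label{eq:ut}
|e|+h|\nabla e|\lesssim h^r,\qquad |D^2u_t|\lesssim1,\qquad |\nabla u_t-\nabla f(z)|\lesssim h .
\end{equation}
Choose $j$ with $|\partial_jf(z)|\ge\gamma/\sqrt d$. If $C_0$ is large, then $|\partial_ju_t|\ge\gamma/(2\sqrt d)$ on $R$. Let $\chi\in C_c^\infty(\R)$. Changing variables on each line parallel to the $j$-th axis gives
\begin{equation}\label{eq:vol}
\int_R|\chi(u_t)|\,d\alpha\lesssim\min\big\{h^d\|\chi\|_\infty,\ h^{d-1}\gamma^{-1}\|\chi\|_1\big\}.
\end{equation}
Taking $t=0,1$ proves the first bound in (a).

Next, let $W_t=ew/\partial_ju_t$. By \eqref{eq:ut} and $\gamma\ge h$, we have $|W_t|\lesssim h^r/\gamma$ and $|\partial_jW_t|\lesssim h^{r-1}/\gamma$. Moreover,
\[
\int_\R\chi\Delta\,dy=\int_R\big(\chi(u)-\chi(v)\big)w\,d\alpha=\int_0^1\!\!\int_R\chi'(u_t)\,ew\,d\alpha\,dt=\int_0^1\!\!\int_R\partial_j[\chi(u_t)]\,W_t\,d\alpha\,dt .
\]
Integration by parts in $\alpha_j$ yields
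\begin{equation}\label{eq:ibp}
\Big|\int_\R\chi\Delta\,dy\Big|\lesssim\sup_t\Big(\frac{h^{r-1}}\gamma\int_R|\chi(u_t)|\,d\alpha+\frac{h^r}\gamma\sum_F\int_F|\chi(u_t)|\,d\sigma\Big),
\end{equation}
where $F$ runs over those facets of $R$ that are orthogonal to the $j$-th axis and on which $w\not\equiv0$.

Both terms in \eqref{eq:ibp} are $\lesssim h^{d+m}\gamma^{-1}\|\chi\|_\infty$, which completes the proof of (a). In case (b) the sum is empty, and by \eqref{eq:vol} the first term is $\lesssim h^{d+m-1}\gamma^{-2}\|\chi\|_1$. In case (c), for each $F$ there is $i\ne j$ with $|\partial_if(z)|\ge C_0h/\sqrt d$. If $C_0$ is large, then $|\partial_iu_t|\ge h$ on $F$, and so $\int_F|\chi(u_t)|\,d\sigma\lesssim h^{d-3}\|\chi\|_1$. Since $\gamma\geq h$, both terms in \eqref{eq:ibp} are then $\lesssim h^{d+m-2}\gamma^{-1}\|\chi\|_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
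After changing $A$ by a constant factor, we may assume that $h=h_\ell\le\kappa/C_0$. Let $u,v$ be any $h$-admissible functions, and put $\Delta_z=p[u,c\psi_{\ell,z}]-p[v,c\psi_{\ell,z}]$. All the $\Delta_z$ are supported in a fixed bounded interval. By Lemma~\ref{lem:local}, and by interpolation between $L^1$ and $L^\infty$,
\begin{equation}\label{eq:node}
\|\Delta_z\|_\infty\lesssim h^{d+m-1}\quad(z\in I_\ell),\qquad \|\Delta_z\|_q\lesssim h^{k+r/q}\quad(z\in B_\ell).
\end{equation}

We claim that for each $y$,
\begin{equation}\label{eq:count}
\#\{z\in\Lambda_\ell:\Delta_z(y)\ne0\}\lesssim h^{1-d}.
\end{equation}
Indeed, Lemma~\ref{lem:local}(a), applied at one fixed level $\ell_0$ with $u=v=f$ and $w=\psi_{\ell_0,z}$, shows that $\|p[f,1]\|_\infty\lesssim1$. If $\Delta_z(y)\neq0$, then $R_z\subseteq\{|f-y|\le Ch\}$, and this set has volume $O(h)$. The boxes $R_z$ have volume at least $h^d$ and bounded overlap, so \eqref{eq:count} follows.

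From \eqref{eq:node}, \eqref{eq:count} and $|B_\ell|\lesssim h^{-k}$ we get
\begin{equation}\label{eq:sums}
\Big\|\sum_{z\in I_\ell}\Delta_z\Big\|_q\lesssim h^m,\qquad\Big\|\sum_{z\in B_\ell}\Delta_z\Big\|_q\lesssim h^{r/q}.
\end{equation}
Taking $u=f$ and $v=s$ proves the corollary.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We count the samples and bound the error of $\bar p_N$ (Step~1), recall two moment inequalities (Step~2), and apply them to the interior and boundary levels (Steps~3 and~4). Throughout, $N$ is so large that $h_L\le\kappa/C_0$. Then \eqref{eq:node}--\eqref{eq:sums} hold for $\Delta_z=\Delta_{\ell,z}$ and all $\ell\ge L$.

\subsection*{Step 1}
The surrogate $s_L$ needs $O(2^{dL})$ samples. The number of corrections that are computed is at most
\[
\sum_{L\le\ell<L'}|B_\ell|+\sum_{\ell\ge L}\nu^I_\ell+\sum_{\ell\ge L'}\nu^B_\ell\lesssim2^{kL'}+2^{dL}\lesssim2^{dL}.
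\]
By Lemma~\ref{lem:spline}, the total number of samples is at most $C_*2^{dL}\le N$ for a suitable $C_*(d,m)$. The choice of $L$ and $L'$ gives
\begin{equation}\label{eq:scales}
2^{dL}\asymp N,\qquad h_L\asymp N^{-1/d},\qquad h_{L'}\asymp N^{-1/k}.
\end{equation}
By \eqref{eq:tele} and \eqref{eq:sums},
\[
\|p_f-\bar p_N\|_q\lesssim\sum_{\ell\ge L}h_\ell^m+\sum_{\ell\ge L'}h_\ell^{r/q}\lesssim N^{-\beta_{\rm det}(q)}.
\]
Similarly,
\begin{equation}\label{eq:split}
\E\|p_f-\hat p_N\|_q\le\sum_{\ell\ge L}\E\|\hat D^I_\ell-D^I_\ell\|_q+\sum_{\ell\ge L'}\E\|\hat D^B_\ell-D^B_\ell\|_q .
\end{equation}

\subsection*{Step 2}
Let $\bar X$ be the average of $n$ independent copies of a random function $X(y)$. We apply the inequalities of von Bahr and Esseen \cite{vBE} and of Rosenthal \cite{Ros} for each $y$, and integrate. This gives, respectively,
\begin{align}
\E\|\bar X-\E X\|_q^q&\lesssim n^{1-q}\,\E\|X\|_q^q,&&1\le q\le2,\label{eq:vbe}\\
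\E\|\bar X-\E X\|_q^q&\lesssim\int_\R\Big(n^{-q/2}(\E X^2)^{q/2}+n^{1-q}\,\E|X|^q\Big)dy\lesssim n^{-q/2}\,\E\|X\|_q^q,&&q\ge2 .\label{eq:ros}
\end{align}
When $n=n^S_\ell\geq1$, the estimator $\hat D^S_\ell$ is such an average. Here $X=|S_\ell|\Delta_{\ell,z}$ with $z$ uniform in $S_\ell$, so that $\E X=D^S_\ell$, and $n\ge\nu^S_\ell/2$. Since the supports are bounded, an $L^2$ bound implies the same bound in $L^q$ for $q\le2$.

\subsection*{Step 3}
Fix $\ell\ge L$, and write $h=h_\ell$, $\nu=\nu^I_\ell$ and $n=n^I_\ell$. We claim that
\begin{equation}\label{eq:intlevel}
\E\|\hat D^I_\ell-D^I_\ell\|_q\lesssim h^m(\nu h)^{-1/2}.
\end{equation}
It suffices to consider $q\ge2$. If $n=0$, then $\nu h<1$ and the claim follows from \eqref{eq:sums}. Otherwise $nh\ge1$. By \eqref{eq:node} and \eqref{eq:count}, we have $|X(y)|\lesssim h^{m-1}$ and ${\rm Prob}\{X(y)\ne0\}\lesssim h$. Hence, by the first inequality in \eqref{eq:ros},
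\[
\E\|\hat D^I_\ell-D^I_\ell\|_q^q\lesssim h^{mq}\big((nh)^{-q/2}+(nh)^{1-q}\big)\lesssim h^{mq}(nh)^{-q/2},
\]
which proves \eqref{eq:intlevel}. Since $m>\frac12$, the first sum in \eqref{eq:split} is at most a constant times
\[
N^{-1/2}\sum_{\ell\ge L}(1+\ell-L)\,h_\ell^{m-1/2}\lesssim N^{-1/2}h_L^{m-1/2}\asymp N^{-\beta_0}.
\]

\subsection*{Step 4}
Fix $\ell\ge L'$, and write $h=h_\ell$ and $\nu=\nu^B_\ell$. By \eqref{eq:node}, $\|X\|_q\lesssim h^{r/q}$ for every $q$. Thus \eqref{eq:vbe} and \eqref{eq:ros} give
\begin{equation}\label{eq:bdlevel}
\E\|\hat D^B_\ell-D^B_\ell\|_q\lesssim\begin{cases}
\min\big\{\nu^{-1/2}h^{r/2},\ \nu^{1/q-1}h^{r/q}\big\},&1\le q\le2,\\
\nu^{-1/2}h^{r/q},&q\ge2 .
\end{cases}
\end{equation}
If $n^B_\ell=0$, then $\nu<1$, and \eqref{eq:bdlevel} follows from \eqref{eq:sums} with the exponents $q$ and $2$. In each of these bounds the power of $h_\ell$ decays geometrically in $\ell-L'$, while the power of $\nu^B_\ell$ grows at most linearly. Each sum over $\ell\ge L'$ is therefore comparable to its first term. By \eqref{eq:scales}, the second sum in \eqref{eq:split} is $O(N^{-\beta_\partial(q)})$.

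Finally, suppose that $c=0$ on $\partial\Omega$. Then Lemma~\ref{lem:local}(b) applies at boundary nodes too, and $\|X\|_\infty\lesssim h^m$. The right-hand side of \eqref{eq:bdlevel} can then be replaced by $\nu^{-1/2}h^m$, whose sum is $O(N^{-1/2-m/k})=O(N^{-\beta_0})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bounds are given by Theorem~\ref{thm:main}. For the lower bounds, we first reduce the problem to a construction of disjoint bumps (Step~1). We then use interior bumps (Step~2) and bumps that are constant in $\alpha_1$ (Step~3). For $q<2$ the latter are placed on a staircase (Steps~4 and~5).

Dividing $f$ by a number in $(\kappa,M)$ multiplies all errors by a constant, so we may assume that $\kappa<1<M$. Then $\F$ contains a $C^r$ neighborhood of the function $\alpha_1$. We write $\alpha=(\alpha_1,\alpha')$.

\subsection*{Step 1}
\begin{lemma}\label{lem:bumps}
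Let $E_{ji}\subseteq\Omega$, $1\le j\le G$, $1\le i\le T$, be disjoint measurable sets with $GT\ge4N$, and let $b_{ji}$ vanish outside $E_{ji}$. Assume that $f_\theta=f_0+\sum\theta_{ji}b_{ji}\in\F$ for all $\theta\in\{0,1\}^{GT}$. Assume also that
\[
V_j=p[f_0+b_{ji},\mathbf 1_{E_{ji}}]-p[f_0,\mathbf 1_{E_{ji}}]
\]
does not depend on $i$, that the supports of the $V_j$ are disjoint up to null sets, and that $\|V_j\|_q\ge\lambda$. Then, already on the family $\{f_\theta\}$,
\[
e^{\rm det}_N(q)\ge\tfrac18\lambda G^{1/q}T,\qquad e^{\rm ran}_N(q)\ge\tfrac1{10}\lambda G^{1/q}T^{1/2}.
\]
\end{lemma}
\begin{proof}
Since the sets $E_{ji}$ are disjoint, $p_{f_\theta}=p_{f_0}+\sum\theta_{ji}V_j$. We may assume that a sample in $E_{ji}$ reveals $\theta_{ji}$ itself, and it carries no other information. After $N$ samples, let $U$ be the set of unrevealed pairs $(j,i)$, and let $t_j$ be the number of such pairs with first index $j$. Since $N\le GT/4$, at least $G/2$ indices satisfy $t_j\ge T/2$.

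Run a deterministic method on $f_0$. It returns the same output for $\theta=\mathbf 1_U$. For one of these two functions, its error is therefore at least $\frac12\|\sum_jt_jV_j\|_q\ge\frac18\lambda G^{1/q}T$.

For a randomized method, let $\theta$ be uniformly distributed. Condition on the seed and on the revealed values. The output and $U$ are then fixed, and the signs $\varepsilon_{ji}=2\theta_{ji}-1$, $(j,i)\in U$, are independent and uniform. Let $\Sigma_j$ be the sum of these signs with first index $j$. Comparing $\varepsilon$ with $-\varepsilon$, the conditional expected error is at least
\[
\tfrac12\E\Big\|\sum_j\Sigma_jV_j\Big\|_q=\tfrac12\E\Big\|\sum_j|\Sigma_j||V_j|\Big\|_q\ge\tfrac12\Big\|\sum_j\E|\Sigma_j|\,|V_j|\Big\|_q .
\]
Since $\E\Sigma_j^2=t_j$ and $\E\Sigma_j^4\le3t_j^2$, H\"older's inequality gives $\E|\Sigma_j|\ge\sqrt{t_j/3}$. The last expression is thus at least $\frac12\lambda(G/2)^{1/q}\sqrt{T/6}$. The worst-case error is at least the average error, and the claim follows.
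\end{proof}

\subsection*{Step 2}
Let $f_0=\alpha_1+a(\alpha_2+\dots+\alpha_d)$ with $0\le a\le\frac1{2d}$. For the theorem it suffices to take $a=0$. Let $n$ be the least integer with $n(2n)^k\ge4N$, and let $h=\frac1{2n}\asymp N^{-1/d}$. Divide $(\frac12,1)$ into $G=n$ intervals $(y_j,y_j+h)$, and divide $[0,1]^k$ into $T=h^{-k}$ cubes $Q_i=x_i+(0,h)^k$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$, and set
\[
E_{ji}=\{\alpha:\ y_j<f_0(\alpha)<y_j+h,\ \alpha'\in Q_i\},\qquad b_{ji}=\epsilon h^r\phi\Big(\frac{f_0(\alpha)-y_j}h,\frac{\alpha'-x_i}h\Big).
\]
Then $E_{ji}\subseteq\Omega$ and $\|f_\theta-f_0\|_{C^r}\lesssim\epsilon$. We fix a small $\epsilon>0$, independent of $N$.

The coordinates $(f_0,\alpha')$ have unit Jacobian, and in them it is clear that $V_j$ does not depend on $i$. For small $\epsilon$, the function $f_0+b_{ji}$ increases in the first coordinate and equals it near $y_j$ and $y_j+h$. Hence $V_j$ is supported in $[y_j,y_j+h]$. By H\"older's inequality,
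\[
h^{2-1/q}\|V_j\|_q\ge\int_\R(y-y_j)V_j(y)\,dy=\int_\Omega b_{ji}\,d\alpha\asymp h^{r+d}.
\]
We may thus take $\lambda G^{1/q}\asymp h^{m+k}$, and Lemma~\ref{lem:bumps} yields
\begin{equation}\label{eq:lowint}
e^{\rm det}_N(q)\gtrsim h^m\asymp N^{-m/d},\qquad e^{\rm ran}_N(q)\gtrsim h^{m+k/2}\asymp N^{-\beta_0}.
\end{equation}

\subsection*{Step 3}
Suppose that we are given a function $g$ on $[0,1]^k$, a number $\delta>0$, and $GT\ge4N$ disjoint cubes $Q_{ji}=x_{ji}+(0,h)^k\subseteq[0,1]^k$, such that
\begin{equation}\label{eq:plateau}
\|g\|_{C^r}\lesssim1,\qquad g=(j-1)\delta\ \text{ on }Q_{ji},\qquad G\delta\le1,\qquad\delta\lesssim h^r .
\end{equation}
Fix $\phi\in C_c^\infty((0,1)^k)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac34]^k$. Set
\[
f_0=\alpha_1+\epsilon g(\alpha'),\qquad E_{ji}=[0,1]\times Q_{ji},\qquad b_{ji}=\epsilon\delta\,\phi\Big(\frac{\alpha'-x_{ji}}h\Big).
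\]
For a small fixed $\epsilon\in(0,1)$, all the $f_\theta$ belong to $\F$. Integrating first in $\alpha_1$, we find that
\[
V_j(y)=H(y-a_j-1)-H(y-a_j),\qquad a_j=\epsilon(j-1)\delta,
\]
where $H(t)=h^k|\{x\in(0,1)^k:0<t<\epsilon\delta\phi(x)\}|$. The function $H$ vanishes outside $(0,\epsilon\delta)$, and it is at least $(h/2)^k$ on this interval. Since $\epsilon G\delta<1$, the $V_j$ have essentially disjoint supports, and we may take $\lambda\asymp h^k\delta^{1/q}$. By Lemma~\ref{lem:bumps},
\begin{equation}\label{eq:lowbd}
e^{\rm det}_N(q)\gtrsim h^k(G\delta)^{1/q}T,\qquad e^{\rm ran}_N(q)\gtrsim h^k(G\delta)^{1/q}T^{1/2}.
\end{equation}

The simplest choice is $g=0$, $G=1$, $T=h^{-k}\asymp N$ and $\delta=h^r$. It gives
\[
e^{\rm det}_N(q)\gtrsim N^{-r/(qk)},\qquad e^{\rm ran}_N(q)\gtrsim N^{-1/2-r/(qk)}.
\]
Together with \eqref{eq:lowint}, this settles the deterministic case, and the randomized case for $q\ge2$.

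\subsection*{Step 4}
\begin{lemma}\label{lem:stair}
For an integer $J\ge1$, let $\delta=2^{-J\max\{k,r\}}$ if $k\ne r$, and $\delta=2^{-Jr}J^{-r}$ if $k=r$. There are a smooth $g$ with $\|g\|_{C^r}\lesssim1$, and $2^{kJ}$ disjoint cubes in $[0,1]^k$ of a common side $\lambda_J\asymp2^{-J}$, on which $g$ takes the constant values $0,\delta,\dots,(2^{kJ}-1)\delta$. The constants do not depend on $J$.
\end{lemma}
\begin{proof}
For $1\le j\le J$ define $\tau_j$ by $\delta2^{k(J-j)}=(4\tau_j2^{-j})^r$. Explicitly,
\[
4\tau_j=\begin{cases}2^{-j(k-r)/r},&k>r,\\ 1/J,&k=r,\\ 2^{-(J-j)(r-k)/r},&k<r.\end{cases}
\]
In all cases $\tau_j\le\frac14$ and $\sum_j\tau_j\lesssim1$.

Generation $0$ consists of the unit cube. To obtain generation $j$, bisect each cube of generation $j-1$ into $2^k$ subcubes, label them $0,\dots,2^k-1$, and shrink each of them about its center by the factor $1-\tau_j$. The resulting cubes have side $\lambda_j=2^{-j}\prod_{i\le j}(1-\tau_i)\asymp2^{-j}$. Let $F_j$ be the union of these closed cubes.

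For each cube $Q$ of generation $j$, choose a smooth $\eta_Q$ with $0\le\eta_Q\le1$ that equals $1$ on $Q$, is supported in the interior of the subcube from which $Q$ was shrunk, and satisfies $|D^i\eta_Q|\lesssim(\tau_j2^{-j})^{-i}$ for $i\le r$. Set
\[
g=\sum_{j=1}^Jg_j,\qquad g_j=\delta2^{k(J-j)}\sum_{Q\text{ of generation }j}{\rm label}(Q)\,\eta_Q .
\]
For $1\le i\le r$ we have $|D^ig_j|\lesssim(\tau_j2^{-j})^{r-i}\le1$, and $D^ig_j$ vanishes outside $F_{j-1}\setminus F_j$. These sets are disjoint, and so $|D^ig|\lesssim1$. Also, $0\le g\le2^{kJ}\delta\le1$. On a cube of generation $J$, $g/\delta$ is the integer whose digits in base $2^k$ are the labels of that cube and of its ancestors. This gives the stated values.
\end{proof}

\subsection*{Step 5}
Let $q<2$. We use \eqref{eq:lowbd} with $g$ and $\delta$ from Lemma~\ref{lem:stair}, and with $G=2^{kJ}$.

Suppose first that $k>r$, so that $\beta_\partial(q)=\frac12+\frac r{2k}$. Choose the least $J$ with $G\ge N^{r/k}$, and then the least integer $t$ with $Gt^k\ge4N$. Divide each cube of the lemma into $T=t^k$ cubes of side $h=\lambda_J/t$. Then $GT\asymp N$, $h\asymp N^{-1/k}$ and $\delta=1/G\asymp h^r$, so \eqref{eq:plateau} holds. Hence
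\[
e^{\rm ran}_N(q)\gtrsim N^{-1}(N/G)^{1/2}\asymp N^{-\beta_\partial(q)}.
\]

Suppose now that $k\le r$, so that $\beta_\partial(q)=1-\frac1q+\frac r{qk}$. Choose the least $J$ with $G\ge4N$, and take $T=1$ and $h=\lambda_J\asymp N^{-1/k}$. Again \eqref{eq:plateau} holds, and
\[
e^{\rm ran}_N(q)\gtrsim N^{-1}(N\delta)^{1/q}.
\]
The right-hand side is of order $N^{-\beta_\partial(q)}$ if $k<r$, and of order $N^{-1}(\log N)^{-r/q}$ if $k=r$.

In the last case $d=m+2$, $\beta_\partial(q)=1$ and $\beta_0=\frac{3m+1}{2m+4}$. If $m\le3$, then $\beta_0\le1$ and \eqref{eq:lowint} already matches the upper bound. The logarithm thus remains only for $m\ge4$. \qed

\section{Proof of Theorem~\ref{thm:morse}}\label{app:morse}

Let $Z$ be the finite set of critical points of $f$. By nondegeneracy and compactness, there is $a>0$ such that $|\nabla f(\alpha)|\ge a\operatorname{dist}(\alpha,Z)$ on $\Omega$. Also, $|\nabla f|\gtrsim1$ on $\partial\Omega$. Hence, for small $h=h_\ell$, the estimates for boundary nodes in \eqref{eq:node}, \eqref{eq:sums} and \eqref{eq:bdlevel} remain valid. If $Z$ is empty, then $f$ belongs to a class $\F$, parts (i) and (ii) are already proved, and one may pass to Step~4.

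Let $u,v$ be $h$-admissible, and define $\Delta_z$ as in Appendix~\ref{app:local}. Let $C_1=\max\{1,C_0/a\}$. Call a node \emph{central} if $\operatorname{dist}(z,Z)<C_1h$. There are $O(1)$ central nodes, and for small $h$ they are interior. We assign each of the other interior nodes to a nearest point $\zeta\in Z$, and group them into \emph{shells} $\rho\le|z-\zeta|<2\rho$, where $\rho=2^iC_1h\le\sqrt d$ and $i\ge0$.

\subsection*{Step 1}
We show that for a central node,
\begin{equation}\label{eq:central}
\|\Delta_z\|_1\lesssim h^{m+k/2}.
\end{equation}
Let $\zeta$ be the nearby critical point, and write $x=\alpha-\zeta$, $w=c\psi_{\ell,z}$, $e=u-v$ and $u_t=v+te$. On $R_z$ we have $|x|\lesssim h$ and, for small $h$, $|\nabla f|\ge a|x|$. Since $|\nabla u_t-\nabla f|\lesssim h^m\le h^{r/2}$, there is a constant $C_2$ such that
\[
|\nabla u_t|\ge\tfrac a2|x|\qquad\text{for }\alpha\in R_z,\quad |x|\ge\eta:=C_2h^{r/2}.
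\]
Split $w=w_0+w_1$, where $w_1=w\min\{1,(|x|/\eta-1)_+\}$. The weight $w_0$ contributes at most $2\|w_0\|_1\lesssim h^{rd/2}$ to $\|\Delta_z\|_1$.

The weight $w_1$ is Lipschitz, it vanishes on $\partial R_z$ and for $|x|\le\eta$, and $|\nabla w_1|\lesssim|x|^{-1}$. Let $W_t=ew_1\nabla u_t/|\nabla u_t|^2$. Since $|e|+|x||\nabla e|\lesssim h^r$ and $|D^2u_t|\lesssim1$, we have $|\operatorname{div}W_t|\lesssim h^r|x|^{-2}$. For $\chi\in C_c^\infty(\R)$,
\[
\int_{R_z}\big(\chi(u)-\chi(v)\big)w_1\,d\alpha=\int_0^1\!\!\int_{R_z}\nabla[\chi(u_t)]\cdot W_t\,d\alpha\,dt=-\int_0^1\!\!\int_{R_z}\chi(u_t)\operatorname{div}W_t\,d\alpha\,dt .
\]
Hence $w_1$ contributes at most a constant times
\[
h^r\int_{\eta\le|x|\le Ch}|x|^{-2}\,dx\lesssim h^{m+k}\log(1/h).
\]
Since $d\ge2$, we have $rd/2\ge m+k/2$ and $k>k/2$. This proves \eqref{eq:central}.

\subsection*{Step 2}
A shell $\mathcal S$ of radius $\rho$ contains $O((\rho/h)^d)$ nodes. At each of them, Lemma~\ref{lem:local} gives
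\begin{equation}\label{eq:shell}
\|\Delta_z\|_1\lesssim h^{d+m}\rho^{-1},\qquad\|\Delta_z\|_2^2\le\|\Delta_z\|_1\|\Delta_z\|_\infty\lesssim h^{2d+2m-1}\rho^{-3}.
\end{equation}
Thus $\sum_{z\in\mathcal S}\|\Delta_z\|_1\lesssim h^m\rho^{d-1}$. Summing over the dyadic radii and adding \eqref{eq:central}, we get
\begin{equation}\label{eq:morsesum}
\sum_{z\in I_\ell}\|\Delta_z\|_1\lesssim h^m .
\end{equation}
The boundary nodes add $O(h^r)$. This proves (i), and shows that \eqref{eq:tele} and \eqref{eq:split} hold with $q=1$.

\subsection*{Step 3}
Now let $\Delta_z=\Delta_{\ell,z}$, $\nu=\nu^I_\ell$ and $n=n^I_\ell$. We claim that
\begin{equation}\label{eq:morselevel}
\E\|\hat D^I_\ell-D^I_\ell\|_1\lesssim\nu^{-1/2}h^{m-1/2}+h^{m+k/2}.
\end{equation}
If $n=0$, this follows from \eqref{eq:morsesum}. Otherwise, split $X=|I_\ell|\Delta_z$ according to whether the random node $z$ is central or lies in a given shell. The central part contributes at most $2\sum_{z\text{ central}}\|\Delta_z\|_1\lesssim h^{m+k/2}$.

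For a shell $\mathcal S$ around $\zeta$, let $Y=X\mathbf 1_{\{z\in\mathcal S\}}$. By \eqref{eq:shell},
\[
\E\|Y\|_2^2=|I_\ell|\sum_{z\in\mathcal S}\|\Delta_z\|_2^2\lesssim h^{2m-1}\rho^{d-3}.
\]
Since $\nabla f(\zeta)=0$ and $h^r\le\rho^2$, the function $Y$ is supported in $|y-f(\zeta)|\lesssim\rho^2$. By the Cauchy--Schwarz inequality,
\[
\E\|\bar Y-\E Y\|_1\lesssim\rho\,\big(n^{-1}\E\|Y\|_2^2\big)^{1/2}\lesssim n^{-1/2}h^{m-1/2}\rho^{(d-1)/2}.
\]
The sum over the dyadic radii is bounded because $d\ge2$, and \eqref{eq:morselevel} follows.

Summing \eqref{eq:morselevel} over $\ell\ge L$ gives $O(N^{-\beta_0})$. The boundary levels give $O(N^{-\beta_\partial(1)})$, as in Appendix~\ref{app:main}. This proves (ii).

\subsection*{Step 4}
Assume the hypothesis of (iii). On each facet $\Gamma$, the tangential gradient $\nabla_\Gamma f$ has finitely many zeros. Its norm is bounded below by a constant times the distance to them, or by a constant if there are none. Hence all but $O(1)$ nodes $z\in B_\ell$ satisfy $|\nabla_\Gamma f(z)|\ge C_0h$ for every facet $\Gamma\ni z$.

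The weight $c\psi_{\ell,z}$ vanishes on those facets of $R_z$ that do not contain $z$, and the remaining facets lie in $\partial\Omega$. Therefore Lemma~\ref{lem:local}(a) and (c) apply at the non-exceptional nodes. There $X=|B_\ell|\Delta_{\ell,z}$ satisfies $\|X\|_1\lesssim h^{m+1}$ and $\|X\|_\infty\lesssim h^{m-1}$, and so $\|X\|_2\lesssim h^m$. At each exceptional node, $\|\Delta_{\ell,z}\|_1\lesssim h^{d+m}$. Splitting $X$ as in Step~3, we obtain
\[
\E\|\hat D^B_\ell-D^B_\ell\|_1\lesssim(\nu^B_\ell)^{-1/2}h^m+h^{d+m}.
\]
This also holds when $n^B_\ell=0$, because then $\nu^B_\ell<1$ and $\|D^B_\ell\|_1\lesssim h^r$. The sum over $\ell\ge L'$ is $O(N^{-1/2-m/k})=O(N^{-\beta_0})$, which proves (iii).

\subsection*{Step 5}
The assumptions say that $|\nabla f|>0$ on $\partial\Omega$, that $|\nabla f|+|\det D^2f|>0$ on $\Omega$, and that the analogous tangential quantity is positive on each facet. By compactness these conditions are open in $C^2$, and hence in $C^r$.

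For density, recall that polynomials are dense in $C^r(\Omega)$. If $P$ is a polynomial, then $P-\xi\cdot\alpha$ satisfies all the assumptions for almost every $\xi\in\R^d$. This follows from Sard's theorem, applied to $\nabla P$ and to each $\nabla_\Gamma P$, and from the fact that $\nabla P(\partial\Omega)$ is a null set. \qed

\end{document}
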